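# How Much of the Unsourced Gain Survives Worst-Case Asynchrony at Fixed Sum SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous unsourced multiple access, each of $K$ users can send about $\log K$ nats beyond its share of the sum capacity, because the order of the messages is not decoded. Delays make this order visible, and the worst-case bound of Wu, Lin, Mross and Jorswieck gives up the gain. We determine how much of it a code can keep on their Gaussian channel, which has a deadline $n$ and integer delays of at most $\alpha n$ known to the receiver. We assume a fixed sum SNR, $K=\lfloor n^\kappa\rfloor$ users with $1/2<\kappa<1$, and a per-user error probability between $(K/n)^{5/4}$ and $K/n$. The optimal gain is then $\gamma(\kappa)\log n+O(\log\log n)$, where $\gamma$ equals $0$, $(5\kappa-3)/2$, $(3\kappa-1)/4$ and $3\kappa-2$ on the four intervals separated by $3/5$, $5/7$ and $7/9$. The converse staggers the delays and counts the almost-periods of codewords. It is matched by narrowband codewords and by spectral combs placed at Farey fractions.

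## I. Introduction

Machine-type networks serve many devices with short packets. In the unsourced multiple access channel (UMAC) of [1], the $K$ active devices share a codebook of size $M$, and the receiver returns an unordered list. This list has entropy about $K\log(M/K)$ instead of $K\log M$. We call the resulting $\log K$ nats per user the *unsourced gain*; see also [2].

Several works remove the assumption that the devices are synchronized. Authors in [3], [4] use multicarrier signals, for which delays become phase rotations. Authors in [5] acquire timing from preambles. Authors in [6] show that a delay helps linear codes on the binary adder channel. For a single user, authors in [7] show that timing uncertainty costs as much as additional message bits.

The closest work is [8], which bounds the per-user probability of error (PUPE) of the asynchronous UMAC (AUMAC) with a deadline and worst-case delays. Since permuting the messages changes the output, its bound counts ordered tuples, and the unsourced gain disappears. The bounds of [9], which drop the deadline, also pay for matching messages to delays. Both are achievability results for i.i.d. Gaussian codebooks. To our knowledge, no published converse says whether this loss is due to the channel or to the codebook.

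We answer this question at a fixed sum signal-to-noise ratio (SNR), for $K\approx n^\kappa$ with $1/2<\kappa<1$ and a PUPE between $(K/n)^{5/4}$ and $K/n$. For $\kappa<3/5$, every code loses all but $O(1)$ nats of the gain. For $\kappa>3/5$, suitable codebooks keep a positive fraction of it, which we compute exactly. I.i.d. Gaussian codebooks keep none.

Some ingredients are borrowed. Our codebooks divide users among subchannels as in [10] and exploit phase rotations as in [3], [4]. The converse uses the principle that good codes have nearly Gaussian outputs [11], Bohr sets [12], and the convexity of a trace function of the type studied in [13].

*Notation:* Logarithms are natural and $[K]=\{1,\dots,K\}$. Vectors are extended by zeros, and $(\tau_dx)_\ell=x_{\ell-d}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. On $\mathbb T=\mathbb R/\mathbb Z$, $|\Omega|$ is Lebesgue measure and $\|\omega\|_{\mathbb T}$ is the distance to $0$. We put $\lambda=\log n$, and $\tilde O(\cdot)$ hides a fixed power of $\lambda$.

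## II. System Model and Preliminaries

We use the channel of [8]. Fix $\alpha\in(0,1)$, and let $D=\lfloor\alpha n\rfloor$ and $N=n-D$.

**Definition 1.** A *delay pattern* is an integer vector $d$ with $0=d_1\le\dots\le d_K\le D$.

The messages $W_1,\dots,W_K$ are independent and uniform on $[M]$. The receiver observes
$$Y_\ell=\sum_{i=1}^K\big(\tau_{d_i}f(W_i)\big)_\ell+Z_\ell,\qquad \ell\in[n],$$
where the $Z_\ell$ are i.i.d. $\mathcal N(0,1)$.

**Definition 2.** A *code* with energy $\mathcal E$ and PUPE $\epsilon$ consists of

- one encoder $f:[M]\to\mathbb R^n$ with $\|f(w)\|^2\le\mathcal E$ for all $w$, and
- one decoder that maps $(Y,d)$ to a set $\mathcal L$ of $K$ messages,

such that, for every delay pattern,
$$\frac1K\sum_{i=1}^K\Pr\big(W_i\notin\mathcal L\text{ or }W_i=W_j\text{ for some }j\ne i\big)\le\epsilon .$$
The largest $M$ for which a code exists is denoted by $M^*$.

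Throughout, $\kappa\in(1/2,1)$ and $\rho>0$ are fixed, $n$ is large, and
$$K=\lfloor n^\kappa\rfloor,\qquad b=\frac nK,\qquad \mathcal E=\frac{\rho N}{K},\qquad R_0=\frac N{2K}\log(1+\rho).\tag{1}$$
Implied constants depend only on $\alpha,\kappa,\rho$. Both $b$ and $K/b$ grow as positive powers of $n$.

**Remark 1.** Both $\mathcal E$ and $R_0$ are of order $b$, so the energy-per-bit stays bounded. The condition $\epsilon\le1/b$ used below means that errors affect $O(1)$ nats per user on average.

For a symmetric set $\Omega\subseteq\mathbb T$, let $T_\Omega$ be the symmetric $N\times N$ Toeplitz matrix with $x^\top T_\Omega x=\int_\Omega|\hat x|^2$, where $\hat x$ is the Fourier transform. Then $0\preceq T_\Omega\preceq I$ and $\operatorname{tr}T_\Omega=N|\Omega|$.

We use the Chernoff, Bernstein, McDiarmid and Gaussian concentration inequalities [14]. By [15, Lemma 1], a vector $\xi\sim\mathcal N(0,C)$ satisfies, with probability at least $1-2e^{-x}$,
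$$\big|\|\xi\|^2-\operatorname{tr}C\big|\le2\sqrt{x\|C\|\operatorname{tr}C}+2x\|C\|.\tag{2}$$

## III. Main Results

Define
$$\gamma(\kappa)=\begin{cases}0,&1/2<\kappa\le3/5,\\(5\kappa-3)/2,&3/5\le\kappa\le5/7,\\(3\kappa-1)/4,&5/7\le\kappa\le7/9,\\3\kappa-2,&7/9\le\kappa<1.\end{cases}$$
Equivalently, $n^{\gamma(\kappa)}$ has the order of
$$G:=\max\Big\{1,\ \frac K{b^2},\ \min\Big\{\frac K{b^{3/2}},\frac{K^{1/2}}{b^{1/4}}\Big\}\Big\}.$$

The first result holds for all encoders and decoders.

**Theorem 1.** *Under (1), if $\epsilon\le1/b$, then*
$$\log M^*\le R_0+\gamma(\kappa)\log n+O(\log\log n).$$
*If also $\kappa<3/5$, then $\log M^*\le R_0+O(1)$.*

The proof is given in Appendix A. The second result shows that a single codebook meets this bound under all delay patterns.

**Theorem 2.** *Under (1), if $\epsilon\ge b^{-5/4}$, then*
$$\log M^*\ge R_0+\gamma(\kappa)\log n-O(\log\log n),$$
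*and also $\log M^*\ge R_0-O(1)$.*

The proof is given in Appendix B. For $b^{-5/4}\le\epsilon\le1/b$, the two theorems determine $M^*$ up to a power of $\log n$, and up to a constant factor when $\kappa<3/5$.

The exponents have the following informal explanation. Spreading the delays over $K$ positions adds only $O(1)$ nats of capacity per user. It costs $\log L$ nats, where $L$ is the number of these shifts that the receiver can tell apart. A thin spectrum keeps $L$ small. However, a spectrum with fewer than $b^2$ dimensions makes the random load on each frequency too uneven. Two designs compete:

- A contiguous band with $b^2$ dimensions has $L\approx b^2$.
- A comb with teeth at the multiples of $1/g$ has $L\approx g$ if the teeth have width $1/(K\sqrt b)$. Having $b^2$ dimensions requires $g\gtrsim b^{3/2}$. Covering all frequencies with such combs requires $g^2\gtrsim K\sqrt b$.

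**Remark 2.** The saddlepoint condition of [8, Theorem 2] for $K-1$ errors forces
$$\log M\le\frac N{2K}\log\big(1+(1-\alpha)\rho\big)+o(1).$$
Placing all energy in the first $N$ symbols raises this term to $R_0$. In our range of $\epsilon$, the remaining room for improvement is $\gamma(\kappa)\log n+O(\log\log n)$. By (A3) and (A4) below, a typical i.i.d. Gaussian codebook, padded or not, has $\log M\le R_0+O(1)$.

**Remark 3.** The uniform bound of [8] is built on the pattern $(0,D,\dots,D)$. For this pattern alone, and in our range of $\epsilon$, the optimal payload is $R_0+\log K+O(1)$. This follows from (A1), (A2) and Appendix B with $L=2$. Since $\gamma(\kappa)<\kappa$, slightly earlier but staggered arrivals are strictly more harmful than maximal delays.

## IV. Numerical Results

Table I evaluates the exponent and the surviving fraction $\gamma/\kappa$ of the unsourced gain. It also lists the exponent $\max\{0,3\kappa-2\}$ of our contiguous-band construction. At $\kappa=5/7$, combs double that exponent.

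**Table I.** Optimal gain exponents.

| $\kappa$ | 3/5 | 2/3 | 5/7 | 3/4 | 7/9 | 9/10 |
|---|---|---|---|---|---|---|
| $\gamma(\kappa)$ | 0 | 1/6 | 2/7 | 5/16 | 1/3 | 7/10 |
| Surviving fraction | 0 | 1/4 | 2/5 | 5/12 | 3/7 | 7/9 |
| Contiguous bands | 0 | 0 | 1/7 | 1/4 | 1/3 | 7/10 |

These values are asymptotic. Our remainder terms are not optimized and give no numerical bound at the blocklength $n=4000$ used in [8].

## V. Conclusions

Under (1) and for $b^{-5/4}\le\epsilon\le1/b$, we determined the worst-case payload of the AUMAC up to $O(\log\log n)$ nats per user. The permutation penalty of [8] is unavoidable for $\kappa<3/5$. For larger $\kappa$, nearly periodic codewords remove a part of it, but never all. A constant PUPE, a growing sum SNR, and $\kappa\notin(1/2,1)$ are not covered.

## Appendix A: Proof of Theorem 1

We bound the gain by the equivocation of the delays, and the equivocation by the number of almost-periods of a codeword. We may assume $\log M\ge R_0$.

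### 1) Reduction to the equivocation

Consider two auxiliary channels in which each user $i\in[K]$ has delay $D-a_i$. In the *late* channel, $a_i=0$. In the *staggered* channel, the $a_i$ are i.i.d. uniform on $\{0,\dots,K-1\}$. Only the last $N'$ outputs contain signal, where $N'=N$ and $N'=N+K-1$, respectively. They form $Y=\sum_iV_i+Z$, where the vectors $V_i=V(W_i,a_i)$ are i.i.d. and $\|V_i\|^2\le\mathcal E$. Hence
$$I(V^K;Y)\le\frac{N'}2\log(1+\rho)=KR_0+O(K).\tag{A1}$$

Suppose that the receiver is told $W_1$, $a_1$, and the sorted list of the other delays. It can move user 1 to delay $0$, simulate the earlier outputs, and run the given decoder. The average error probability of the other users is at most $2\epsilon$. There are at most $4^K$ sorted lists, so the delay information has entropy $O(K)$. Fano's inequality for lists gives
$$I(W^K;Y)\ge(K-1)(1-2\epsilon)\log(M/K)-O(K).$$
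With (A1), this yields $\log M=O(b)$. Since $\epsilon b\le1$ and $b\le K$, both channels satisfy
$$I(W^K;Y)\ge K\log(M/K)-O(K).\tag{A2}$$
In the staggered channel, $I(W^K;Y)=I(V^K;Y)-K\log K+H(a^K|Y,W^K)$. Therefore
$$\log M\le R_0+K^{-1}H(a^K|Y,W^K)+O(1).\tag{A3}$$

By (A2), the following lemma applies to both channels. It is proved in Appendix C.

**Lemma 1.** *Let $V_1,\dots,V_K$ be i.i.d. copies of a finitely valued $V\in\mathbb R^{N'}$, where $N\le N'\le N+K$ and $\|V\|^2\le\mathcal E$. Suppose that $I(V^K;\sum_iV_i+Z)\ge KR_0-O(K\lambda)$, and put $\Sigma=\mathbb E VV^\top$. Then:*

*(a) $\mathbb E\|V\|^2\ge\mathcal E-O(\lambda)$.*

*(b) Some orthogonal projection $\Pi$ satisfies $K\|\Pi\Sigma\Pi\|\le1+2\rho$ and $\mathbb E\|V-\Pi V\|^2=O(\lambda)$.*

*(c) Let $J$ be a function of $V$ with at most $e^\Lambda$ values, where $\Lambda\ge\lambda$. If $0\preceq F_J\preceq I$ and $\operatorname{tr}F_J\le r$, then $\mathbb E V^\top F_JV=O(\sqrt{r\Lambda}+\Lambda+r/K)$.*

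### 2) Estimating the delays

Let $X(w)$ consist of the first $N$ symbols of $f(w)$. Its set of almost-periods is
$$B(w)=\{s\in\mathbb Z:\ |s|<K,\ \|\tau_sX(w)-X(w)\|\le\lambda^3\}.$$
We show that, in the staggered channel and for any $\beta\ge1$,
$$\Pr(|B(W)|>\beta)=O(1/\lambda)\quad\Longrightarrow\quad H(a^K|Y,W^K)\le K\log\beta+O(K).\tag{A4}$$

Let $\mathcal U(w)$ be the set of nonzero vectors $\Pi(V(w,a)-V(w,a'))$, normalized to unit length. It has at most $n^2$ elements. Say that a vector $v$ *hits* $w$ if $|\langle u,v\rangle|>\lambda$ for some $u\in\mathcal U(w)$. Call $v$ *exceptional* if it hits at least a fraction $n^{-4}$ of the messages.

Draw $n^4$ independent messages and let $\mathcal U^*$ be the union of their sets $\mathcal U(w)$. Lemma 1(c), with $F_J=uu^\top$ for the maximizing $u$, gives $\mathbb E\max_{u\in\mathcal U^*}\langle u,V\rangle^2=O(\lambda)$. An exceptional vector hits one of the drawn messages with probability at least $1-1/e$, and then this maximum exceeds $\lambda^2$. Thus $V$ is exceptional with probability $O(1/\lambda)$.

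Reveal which $V_j$ are exceptional, together with their $a_j$. This information has entropy $O(K)$. Let $V_j'=0$ if $V_j$ is exceptional, and $V'_j=V_j$ otherwise. Knowing $W^K$, we can now form
$$Y^{(i)}=V_i+\sum_{j\ne i}(V'_j-\mathbb EV'_j)+Z .$$

By Markov's inequality, for all but a fraction $1/n$ of the messages $w$, the vector $V'_j$ hits $w$ with probability at most $n^{-3}$. Condition on such a value $W_i=w$, and replace by zero each $V'_j$, $j\neq i$, that hits $w$. This changes $\sum_{j\ne i}V'_j$ with probability at most $n^{-2}$, and moves its mean by at most $1$. For $u\in\mathcal U(w)$, the remaining terms $\langle u,V_j'\rangle$ are independent and bounded by $\lambda$. Their total variance is at most $1+2\rho$ by Lemma 1(b). Bernstein's inequality and a union bound give, with probability $1-O(1/n)$,
$$|\langle u,Y^{(i)}-V_i\rangle|=O(\lambda^2)\quad\text{for all }u\in\mathcal U(W_i).\tag{A5}$$

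Let $\hat a_i$ minimize $\|\Pi(Y^{(i)}-V(W_i,a))\|$ among all $a$ with $\|(I-\Pi)V(W_i,a)\|\le\lambda$. By Lemma 1(b), the true $a_i$ is eligible with probability $1-O(1/\lambda)$. In that case, minimality and (A5) give $\|\Pi(V(W_i,\hat a_i)-V_i)\|=O(\lambda^2)$, and so $\|V(W_i,\hat a_i)-V_i\|=O(\lambda^2)$.

Each $V(w,a)$ differs from the corresponding shift of $X(w)$ by a vector of squared norm at most $\mathcal E-\|X(w)\|^2$. By Lemma 1(a) for the late channel,
$$\Pr\big(\|X(W)\|^2<\mathcal E-\lambda^2\big)=O(1/\lambda).\tag{A6}$$
Hence $a_i-\hat a_i\in B(W_i)$ with probability $1-O(1/\lambda)$. Since $\log K\le\lambda$, Fano's inequality for each $a_i$ proves (A4).

### 3) Counting almost-periods

We use the following lemma, proved in Appendix D.

**Lemma 2.** *Let $B\subset(-K,K)$ be a symmetric set of integers with $0\in B$ and $|B|\ge3$, and let $0<\delta\le1/32$. There are $m=O(\lambda)$ elements $s_1,\dots,s_m\in B$ such that $\Omega=\{\omega:\max_k\|\omega s_k\|_{\mathbb T}\le\delta\}$ satisfies one of the following:*

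*(i) $|\Omega|=O(\delta^2/|B|)$;*

*(ii) $\Omega\subseteq\{\omega:\|g\omega\|_{\mathbb T}\le3\delta/|B|\}$ for some integer $1\le g\le3K/|B|$.*

Apply the lemma with $\delta=\lambda^4/\sqrt b$ to every $X=X(w)$ with $B=B(w)\ne\{0\}$. Outside $\Omega$, some $k$ has $2|\sin\pi\omega s_k|\ge4\delta$. By Parseval's identity, the energy of $X$ outside $\Omega$ is at most $m\lambda^6/(16\delta^2)=O(b/\lambda)$. Therefore, outside the event in (A6),
$$X^\top T_\Omega X\ge\mathcal E/2.\tag{A7}$$

First apply Lemma 1(c) to the late channel, with $J=(s_1,\dots,s_m)$, $\Lambda=O(\lambda^2)$ and $r=b^2/\lambda^4$. Take $F_J=T_\Omega$ if $B\neq\{0\}$ and $N|\Omega|\le r$, and $F_J=0$ otherwise. This gives $\mathbb EX^\top F_JX=O(b/\lambda)$. By (A7), except with probability $O(1/\lambda)$, either $B=\{0\}$ or $N|\Omega|>r$. The latter implies
$$|B|=\tilde O(K/b^2)\ \text{ in case (i)},\qquad|B|=\tilde O(K/b^{3/2})\ \text{ in case (ii)}.\tag{A8}$$

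Next let $\beta_0=\sqrt{K\delta\lambda}=\tilde O(K^{1/2}b^{-1/4})$. In case (ii) with $|B|\ge\beta_0$, the set $\Omega$ lies in the fixed set
$$\Omega^*=\bigcup_{1\le g\le3K/\beta_0}\{\omega:\|g\omega\|_{\mathbb T}\le3\delta/\beta_0\},\qquad|\Omega^*|\le18/\lambda .$$
Lemma 1(b) gives $\mathbb EX^\top T_{\Omega^*}X=O(N|\Omega^*|/K+\lambda)=O(b/\lambda)$. By (A7), this case also has probability $O(1/\lambda)$.

Consequently, (A4) applies with $\beta=\tilde O(G)$. If $\kappa<3/5$, both bounds in (A8) tend to zero, so (A4) applies with $\beta=1$. Substitution into (A3) proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Most codewords will have few distinguishable shifts. A fraction $1/\lambda$ of them will be white. These cost $O(1)$ nats per user on average and absorb the load fluctuations of the others.

### 1) Codebook and decoder

Put
$$\mathcal E_0=\mathcal E-1,\quad\sigma^2=\mathcal E_0/N,\quad\rho_0=K\sigma^2,\quad\theta=b\lambda^3/K,\quad h=1/\lceil K\sqrt b\rceil .$$
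Divide $\mathbb T$ at the multiples of $h$ into *arcs*. A *band* is a symmetric union of arcs. For a band $\Omega_J$, let $\Sigma_J=\sigma^2T_{\Omega_J}/|\Omega_J|$. For $X\sim\mathcal N(0,\Sigma_J)$, define the pseudometric $\Delta_J(e,e')=(\mathbb E\|\tau_eX-\tau_{e'}X\|^2)^{1/2}$. For $0\le e\le D$, let $\Sigma_J^e$ be the $n\times n$ covariance of $\tau_eX$. The next lemma is proved in Appendix E.

**Lemma 3.** *There is a partition of $\mathbb T$ into bands $\Omega_1,\dots,\Omega_q$ of measure at least $\theta$, with $|\Omega_q|\le4/\lambda$, such that for each $J<q$, every integer interval of length $2K\lambda^4$ splits into $\tilde O(K/G)$ cells of $\Delta_J$-diameter $O(1)$.*

Let $L$ be the minimum of $K$ and this bound on the number of cells. For a large constant $A$, take
$$M=\lfloor\exp(R_0+\log(K/L)-A)\rfloor .$$
This value meets both claims of the theorem.

Set $\Omega_0=\mathbb T$. Each message $w$ independently receives a class $J(w)$, equal to $0$ with probability $1/\lambda$ and to $J\ge1$ with probability $(1-1/\lambda)|\Omega_J|$. Its codeword is $X(w)\sim\mathcal N(0,\Sigma_{J(w)})$ followed by $D$ zeros. Then
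$$\mathbb E\Sigma_{J(w)}=\sigma^2I,\qquad\operatorname{tr}\Sigma_J=\mathcal E_0,\qquad\|\Sigma_J\|_F^2\le\mathcal E_0\|\Sigma_J\|=O(\lambda^{-3}).\tag{B1}$$

Fix a delay pattern $d$. For $\mathcal S\subseteq[K]$, define its spread
$$\mu_{\mathcal S}=K^{-2}\sum_{i,j\in\mathcal S}\min\{N,|d_i-d_j|\},\qquad\mu=\mu_{[K]}.$$
Choose $i_0$ minimizing $\sum_j\min\{N,|d_{i_0}-d_j|\}$, and let the *window* be the integers within $K\lambda^4$ of $d_{i_0}$. If $\mu\le K\lambda^3$, the window contains all but $K/\lambda$ of the delays.

For $0<J<q$, split the window into cells. From each cell that contains some $d_i$, select one such delay. Let $\pi_J$ be the average of the uniform law on these at most $L$ points and the uniform law on $\{0,\dots,D\}$. For $J\in\{0,q\}$, let $\pi_J$ be the latter law. Always $\pi_J\ge1/(2n)$.

For each message $w$, the decoder finds $e^\circ(w)\in\{0,\dots,D\}$ maximizing $\langle Y,\tau_eX(w)\rangle$. It sets
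$$\mathcal N_w=\{e\in\{0,\dots,D\}:\Delta_{J(w)}(e,e^\circ(w))\le2\lambda^2\}.$$
A set $\mathcal L$ of $K$ messages is *admissible* if, for all $\mathcal T\subseteq\mathcal L$ and all $e_w,e'_w\in\mathcal N_w$,
$$\Big|\Big\langle\sum_{w\in\mathcal T}\tau_{e_w}X(w),\sum_{w\in\mathcal L\setminus\mathcal T}(\tau_{e_w}-\tau_{e'_w})X(w)\Big\rangle\Big|\le b^{1/3}\sqrt{K|\mathcal T|}.\tag{B2}$$
Let $\phi$ be the $\mathcal N(0,I)$ density. Over admissible $\mathcal L$ and $e_w\in\mathcal N_w$, the decoder maximizes the *score*
$$\phi\Big(Y-\sum_{w\in\mathcal L}\tau_{e_w}X(w)\Big)\prod_{w\in\mathcal L}\pi_{J(w)}(e_w).$$

Below, "w.h.p." means with probability $1-O(n^{-2})$, uniformly in $d$. The transmitted messages are distinct w.h.p., and we condition on them. Write $J_i$ and $X_i$ for the class and codeword of user $i$.

### 2) Information densities

Let $C_i=\Sigma_{J_i}^{d_i}$, and let $O_i$ be its off-diagonal part. W.h.p., the classes have three properties.

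1. Class $0$ has at most $2K/\lambda$ users, and class $J\ge1$ has at most $2K|\Omega_J|$ users. This is the Chernoff bound.
2. $\|\sum_iO_i\|_F^2\le K/\lambda$. By (B1), the $O_i$ are independent and centered, with norm $O(\lambda^{-3/2})$. McDiarmid's inequality bounds the norm of the sum by $O(\sqrt K/\lambda)$.
3. $\sum_{j:J_j\ne0}\operatorname{tr}(C_iC_j)\le(1-\frac1{2\lambda})\rho_0\mathcal E_0$ for all $i$. Every term lies in $[0,O(\lambda^{-3})]$. Given $J_i$, the terms with $j\ne i$ are independent with total mean at most $(1-\frac1\lambda)\rho_0\mathcal E_0$, so the Chernoff bound applies.

From now on, we condition on the classes of all messages and assume these properties.

Property 1 implies that, for arbitrary delays $e_i$,
$$\Big\|\sum_i\Sigma_{J_i}^{e_i}\Big\|=O(\lambda^2).\tag{B3}$$
This is the Rademacher–Menshov argument. Every interval is a disjoint union of $O(\lambda)$ dyadic intervals. Hence $x^\top\Sigma_J^ex\le O(\lambda)\sigma^2|\Omega_J|^{-1}\sum_{\mathcal I}\int_{\Omega_J}|\widehat{x1_{\mathcal I}}|^2$, where $\mathcal I$ runs over the dyadic subintervals of $[n]$. Summing over the users gives $O(\lambda)\sum_{\mathcal I}\|x1_{\mathcal I}\|^2=O(\lambda^2)\|x\|^2$.

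For $\mathcal S\subseteq[K]$, write $t=|\mathcal S|$, $u=K-t$ and $C_{\mathcal S}=\sum_{i\in\mathcal S}C_i$. Put $c_i=1\{i\in\mathcal S\}-t/K$, so that $\sum_ic_i^2=tu/K$. White users have $O_i=0$. The Gram matrix $(\operatorname{tr}C_iC_j)$ of the other users has nonnegative entries, so Property 3 bounds its operator norm. Therefore
$$\Big\|\sum_ic_iO_i\Big\|_F^2\le\Big\|\sum_{i:J_i\ne0}c_iC_i\Big\|_F^2\le\Big(1-\frac1{2\lambda}\Big)\rho_0\mathcal E_0\frac{tu}K .$$
Now use $\sum_{i\in\mathcal S}O_i=\sum_ic_iO_i+\frac tK\sum_iO_i$, Property 2, and $(x+y)^2\le(1+\frac1{4\lambda})x^2+(1+4\lambda)y^2$. This gives
$$\Big\|\sum_{i\in\mathcal S}O_i\Big\|_F^2\le\Big(1-\frac1{4\lambda}\Big)\rho_0\mathcal E_0\frac{tu}K+5t .$$
The diagonal of $C_{\mathcal S}$ has squared norm $\rho_0\mathcal E_0t^2/K-\rho_0^2\mu_{\mathcal S}$. Thus
$$\operatorname{tr}(\rho_0C_{\mathcal S}-C_{\mathcal S}^2)\ge\frac{\rho_0\mathcal E_0}{4\lambda}\frac{tu}K+\rho_0^2\mu_{\mathcal S}-5t .$$

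The function $\psi(x)=\log(1+x)/(2x)$ is convex and decreasing. Hence $\frac12\log(1+x)\ge x\psi(\rho_0)+|\psi'(\rho_0)|(\rho_0x-x^2)$ for $x\ge0$. Applying this to the eigenvalues of $C_{\mathcal S}$ gives, for a constant $c'>0$,
$$I_{\mathcal S}:=\tfrac12\log\det(I+C_{\mathcal S})\ge tR_0+c'\Big(\frac{b\min\{t,u\}}\lambda+\mu_{\mathcal S}\Big)-O(t).\tag{B4}$$

Let $U_{\mathcal S}=\sum_{i\in\mathcal S}\tau_{d_i}X_i$, let $q_{\mathcal S}$ be the $\mathcal N(0,I+C_{\mathcal S})$ density, and define
$$\imath_{\mathcal S}=\log\frac{\phi(Z)}{q_{\mathcal S}(Z+U_{\mathcal S})}.$$
Its mean is $I_{\mathcal S}$. A centered Gaussian information density with SNR eigenvalues $\nu_k$ has cumulant-generating function
$$-\frac12\sum_k\log\Big(1-\frac{x^2\nu_k}{1+\nu_k}\Big)\le x^2\sum_k\nu_k,\qquad|x|\le\tfrac12 .$$
For $\imath_{\mathcal S}$, we have $\sum_k\nu_k=t\mathcal E_0$. The difference $\imath_{[K]}-\imath_{\mathcal S}$ is the information density of $U_{\mathcal S^c}$ in the noise $Z+U_{\mathcal S}$, and has $\sum_k\nu_k\le u\mathcal E_0$.

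By Chernoff and union bounds, w.h.p. these two variables are within $O(t\sqrt{b\lambda})$ and $O(u\sqrt{b\lambda})$ of their means, for all $\mathcal S$. Also, w.h.p. $|\imath_{[K]}-I_{[K]}|=O(\sqrt{n\lambda})=o(K)$. Finally, $\mu_{\mathcal S}\ge\max\{0,\mu-2ub\}\ge(\mu-2ub)/(4\lambda)$. With (B4), there is a constant $c>0$ such that, w.h.p. for all $\mathcal S$,
$$\imath_{\mathcal S}\ge\begin{cases}tR_0+cbt/\lambda,&t\le K/2,\\tR_0+c(bu+\mu)/\lambda-O(K),&t>K/2.\end{cases}\tag{B5}$$

### 3) The transmitted set is admissible

For $v=(\tau_{d_i}-\tau_e)X_i$, we have $\langle Y,v\rangle=\frac12\|v\|^2+\langle Y-\tau_{d_i}X_i,v\rangle$. Given $X_i$, the last term is centered Gaussian with variance $O(\lambda^2)\|v\|^2$, by (B3). Thus, w.h.p. for all $i$ and $e$, the inequality $\langle Y,v\rangle\le0$ forces $\|v\|=O(\lambda^{3/2})$. By (2) and (B1), w.h.p. $\|v\|^2$ is within $1$ of $\Delta_{J_i}(d_i,e)^2$ for all $i$ and $e$. Hence, w.h.p.,
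$$\Delta_{J_i}(d_i,e^\circ(W_i))\le\lambda^2\quad\text{for all }i.\tag{B6}$$

Let $\mathcal V_j$ be the set of vectors $(\tau_e-\tau_{e'})X_j$ for which $e,e'\in\{0,\dots,D\}$ are both within $\Delta_{J_j}$-distance $3\lambda^2$ of $d_j$. It is symmetric and contains $0$. Under (B6), it contains all differences that occur for user $j$ in (B2). Each of its vectors has $\mathbb E\|v\|^2\le36\lambda^4$, and white users have $\mathcal V_j=\{0\}$.

We claim that, w.h.p.,
$$\max_{J,e}\sum_j\max_{v\in\mathcal V_j}v^\top\Sigma_J^ev=\tilde O(\sqrt b),\qquad\max_{v_j\in\mathcal V_j}\Big\|\sum_jv_j\Big\|^2=\tilde O(K).\tag{B7}$$
The second bound follows from (B3), from (2) with $x=3K\lambda$, and from a union bound over at most $n^{2K}$ choices.

For the first bound, (2) shows that w.h.p. each of the polynomially many quadratic forms is at most $O(\lambda)$ times its mean. It remains to sum the means. If $J=0$, their sum is at most $36\lambda^4K\sigma^2$. If $J\ge1$, the users of class $J$ contribute $\tilde O(1)$, by Property 1 and $\|\Sigma_J\|\le\sigma^2/|\Omega_J|$. For a user of a class $J'\notin\{0,J\}$, the mean is at most
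$$4\max_{e'}\operatorname{tr}(\Sigma_J^e\Sigma_{J'}^{e'})\le\frac{4\sigma^4}{|\Omega_J||\Omega_{J'}|}\int_{\Omega_J}\!\int_{\Omega_{J'}}\min\{N^2,\|\omega-\omega'\|_{\mathbb T}^{-2}\}\,d\omega'd\omega ,$$
where we bounded a geometric sum over the overlap of two time intervals. If $\omega$ is at distance $x$ from the nearer end of its arc, the integral over $\omega'\notin\Omega_J$ is $O(\min\{N,1/x\})$. Its average over the arc is $O(\lambda/h)$. By Property 1, these users contribute $O(K\sigma^4\lambda/h)=O(\lambda\sqrt b)$ in total. This proves (B7).

Fix a nonempty $\mathcal S$ and delays $(e_i)_{i\in\mathcal S}$. Let $U=\sum_{i\in\mathcal S}\tau_{e_i}X_i$, with covariance $C$. Condition on the codewords outside $\mathcal S$, and assume that they satisfy (B7) with the sums restricted to $j\notin\mathcal S$. The variable $\sum_{j\notin\mathcal S}\max_{v\in\mathcal V_j}\langle U,v\rangle$ is a maximum of centered Gaussians. By the Cauchy–Schwarz inequality and (B7), its mean is at most
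$$\sum_{j\notin\mathcal S}\sqrt{4\lambda\max_{v\in\mathcal V_j}v^\top Cv}=\tilde O(b^{1/4})\sqrt{Kt}.$$
Each of these Gaussians has variance $\tilde O(K)$, by (B3) and (B7). By Gaussian concentration, the maximum exceeds $b^{1/3}\sqrt{Kt}$ with probability at most $\exp(-tb^{2/3}/\lambda^{O(1)})$. For each $t$, there are at most $n^{2t}$ choices of $\mathcal S$ and $(e_i)$. Thus the transmitted set is admissible w.h.p.

### 4) Error events

Given all codewords except those of the users in $\mathcal S$, the output has density $q_{\mathcal S}(y-U_{\mathcal S^c})$. Let the vectors $x_k$ be determined by the given codewords, and let $p_k\ge0$ be fixed weights. Markov's inequality gives, with probability at least $1-e^{-z}$,
$$\max_kp_k\phi(Y-x_k)\le\phi(Z)\,e^{z-\imath_{\mathcal S}}\sum_kp_k.\tag{B8}$$
We apply this to the lists that miss exactly the users in $\mathcal S$.

*Case $t>K/2$.* If $0<J_i<q$ and $d_i$ lies in the window, let $\tilde d_i$ be the selected point of its cell. Otherwise let $\tilde d_i=d_i$. By (B6), $\tilde d_i\in\mathcal N_{W_i}$. We have
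$$-\sum_i\log\pi_{J_i}(\tilde d_i)\le K\log L+c\mu/\lambda+O(K).$$
Indeed, if $\mu\le K\lambda^3$, all but $O(K/\lambda)$ terms are at most $\log(2L)$. Otherwise $K\log(2n)\le c\mu/\lambda$.

By (2) and (B3), the vector $v=\sum_i(\tau_{d_i}-\tau_{\tilde d_i})X_i$ has $\|v\|^2=O(K)$ w.h.p. It is independent of $Z$, so $\phi(Z+v)\ge\phi(Z)e^{-O(K)}$ w.h.p. Hence the transmitted set has log-score at least
$$\log\phi(Z)-K\log L-c\mu/\lambda-O(K).$$

For its competitors, use (B8) with $z=K$ and with the products of the $\pi_J$ as weights. These weights sum to at most $\binom Mt\le(2eM/K)^t$. A union bound over $\mathcal S$ costs $(2/e)^K$. By (B5), every competitor has log-score at most
$$\log\phi(Z)-t\log L-At-c(bu+\mu)/\lambda+O(K).$$
Since $\log L\le cb/\lambda$ and $t>K/2$, the transmitted set has the larger score once $A$ is large enough.

*Case $1\le t\le K/2$.* Suppose that the decoder's maximizer misses exactly $\mathcal S$. Let $\hat U$ be the signal of its $t$ false messages. Let $e_j$ be its delays for the other users, and put $v=\sum_{j\notin\mathcal S}(\tau_{d_j}-\tau_{e_j})X_j$. Its score is at least that of the transmitted set with delays $d_i$ on $\mathcal S$ and $e_j$ elsewhere. Therefore
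$$\phi(Z+v+U_{\mathcal S}-\hat U)\ge(2n)^{-t}\phi(Z+v).$$
Both sets are admissible, so (B2) gives $|\langle v,U_{\mathcal S}-\hat U\rangle|\le2b^{1/3}\sqrt{Kt}$. Expanding the squares removes $v$:
$$\log\phi(Z+U_{\mathcal S}-\hat U)\ge\log\phi(Z)-t\log(2n)-2b^{1/3}\sqrt{Kt}.$$

Apply (B8) with unit weights and $z=4t\lambda$ to the at most $(Mn)^t$ vectors $U_{\mathcal S^c}+\hat U$, and take a union bound over $\mathcal S$. W.h.p., the last inequality then implies
$$\imath_{\mathcal S}\le tR_0+O(t\lambda)+2b^{1/3}\sqrt{Kt}.$$
By (B5), this forces $t=O(K\lambda^2b^{-4/3})$. Thus the PUPE, averaged over the codebook, is $\tilde O(b^{-4/3})$ for each pattern.

### 5) One codebook for all patterns

Replace every codeword of energy above $\mathcal E$ by zero. By (2) and (B1), w.h.p. no transmitted codeword is affected. Let $\epsilon_d$ be the smallest PUPE of the resulting codebook under the pattern $d$, over all decoders. We have shown that $\mathbb E\epsilon_d\le b^{-5/4}/2$.

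Changing one codeword changes the law of $(W^K,Y)$ by at most $K/M$ in total variation. It therefore changes $\epsilon_d$ by at most $K/M$. McDiarmid's inequality gives
$$\Pr(\epsilon_d>b^{-5/4})\le\exp\big(-Mb^{-5/2}/(2K^2)\big).$$
There are at most $n^K$ patterns, and $M=e^{\Theta(b)}$ exceeds every power of $n$. Hence one codebook has $\epsilon_d\le b^{-5/4}$ for all $d$. The receiver knows $d$ and uses the best decoder for it. This proves Theorem 2. ∎

## Appendix C: Proof of Lemma 1

Write the eigenvalues of $I+K\Sigma$ as $(1+\rho)y_k$. Since $K\mathcal E\le N'\rho$,
$$\log\det(I+K\Sigma)\le N'\log(1+\rho)-\frac{K(\mathcal E-\mathbb E\|V\|^2)}{1+\rho}-\sum_k(y_k-1-\log y_k).$$
The left side is at least twice the mutual information. Hence both subtracted terms, which are nonnegative, are $O(K\lambda)$. This proves (a). Since $y-1-\log y\ge y/7$ for $y\ge2$, part (b) holds for the projection onto the eigenvectors with $y_k<2$.

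For (c), let $\Sigma_J=\mathbb E[VV^\top|J]$ and $H=\Sigma_J-\Sigma$. For $C\succ0$, Taylor's formula gives
$$\begin{aligned}\Gamma(C)&:=\log\det(C+\Sigma)-\mathbb E\log\det(C+\Sigma_J)\\&=\mathbb E\int_0^1(1-x)\operatorname{tr}\big[\big((C+\Sigma+xH)^{-1}H\big)^2\big]dx .\end{aligned}$$
The map $C\mapsto\operatorname{tr}[(C^{-1}H)^2]$ is convex. Indeed, by congruence it suffices to differentiate twice at $C=I$ in a direction $\operatorname{diag}(z_k)$, which gives $2\sum_{k,l}H_{kl}^2(z_k^2+z_kz_l+z_l^2)\ge0$. Thus $\Gamma$ is convex.

In $I+K\Sigma$, replace the summands $\Sigma$ by $\Sigma_{J_1},\dots,\Sigma_{J_K}$ one at a time. Step $i$ lowers the expected log-determinant by $\mathbb E\Gamma(I+\sum_{j<i}\Sigma_{J_j}+(K-i)\Sigma)$. By Jensen's inequality, this is at least $\Gamma(C_*)$, where $C_*=I+(K-1)\Sigma$. Therefore
$$\begin{aligned}I\Big(V^K;\sum_iV_i+Z\Big)&\le K\Lambda+\tfrac12\mathbb E\log\det\Big(I+\sum_i\Sigma_{J_i}\Big)\\&\le K\Lambda+KR_0+O(K)-\tfrac K2\Gamma(C_*),\end{aligned}$$
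and so $\Gamma(C_*)=O(\Lambda)$.

Let $\mathsf D_J$ be the relative entropy of $\mathcal N(0,C_*+\Sigma_J)$ with respect to $\mathcal N(0,I+K\Sigma)$. Then $2\mathbb E\mathsf D_J=\Gamma(C_*)$. Under the second law, $y^\top\Pi F_J\Pi y$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $2+2\rho$ and sum to $O(r)$. For a constant $x_0>0$ and $0<x\le x_0$, the Donsker–Varadhan inequality thus gives
$$\operatorname{tr}(\Pi F_J\Pi H)\le\mathsf D_J/x+O(xr).$$
Take $x=x_0\min\{1,\sqrt{\Lambda/r}\}$ and average over $J$. By (b), $\operatorname{tr}(\Pi F_J\Pi\Sigma)=O(r/K)$. Part (c) now follows from $V^\top F_JV\le2V^\top\Pi F_J\Pi V+2\|V-\Pi V\|^2$. ∎

## Appendix D: Proof of Lemma 2

Write $\Omega(\delta)$ for the set in the lemma. Suppose that at least $3/4$ of the $s\in B$ satisfy $\|\omega s\|_{\mathbb T}\le1/8$. Then the average of $\cos2\pi\omega s$ over $B$ exceeds $1/4$. By Parseval's identity, such $\omega$ have measure at most $16/|B|$. For $m$ independent uniform elements of $B$, it follows that $\mathbb E|\Omega(1/8)|\le16/|B|+(3/4)^m$. Hence some $O(\lambda)$ elements give $|\Omega(1/8)|\le17/|B|$.

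Append $\max B$ and at most $\log_2K$ further elements, so that the list has greatest common divisor $g=\gcd B$. Put $\mathbf s=(s_1,\dots,s_m)/g$ and $R=\|\mathbf s\|_\infty$. Since $|B|\le2R+1$, we have $R\ge|B|/3$ and $g\le3K/|B|$.

For $\delta'<1/2$ and $\omega\in\Omega(\delta')$, round $g\omega\mathbf s$ to the nearest integer vector. Its class in $\mathbb Z^m/\mathbb Z\mathbf s$ depends only on $x=g\omega\bmod1$. Let $\mathcal A(\delta')$ be the set of classes that occur. The map $\omega\mapsto x$ preserves measure. Each class of $\mathcal A(\delta)$ accounts for an interval of $x$ of length at most $2\delta/R$. Each class of $\mathcal A(1/16)$ accounts for measure at least $1/(8R)$ in $\Omega(1/8)$. Thus
$$|\Omega(\delta)|\le2\delta|\mathcal A(\delta)|/R,\qquad|\mathcal A(1/16)|\le136R/|B|.$$

If $\mathcal A(\delta)=\{0\}$, then $\|g\omega\|_{\mathbb T}\le\delta/R$ on $\Omega(\delta)$, which gives (ii).

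Otherwise, let $k=\lfloor1/(16\delta)\rfloor$. The $k$-fold sumset of $\mathcal A(\delta)$ lies in $\mathcal A(1/16)$. The group $\mathbb Z^m/\mathbb Z\mathbf s$ is torsion-free because $\mathbf s$ is primitive. Therefore this sumset has at least $k(|\mathcal A(\delta)|-1)+1\ge k|\mathcal A(\delta)|/2$ elements. Hence $|\mathcal A(\delta)|=O(\delta R/|B|)$, which gives (i). ∎

## Appendix E: Proof of Lemma 3

For $s=e-e'$ with $|s|\le N$, stationarity gives
$$\begin{aligned}\Delta_J(e,e')^2&=2\sigma^2|s|+\frac{\sigma^2(N-|s|)}{|\Omega_J|}\int_{\Omega_J}4\sin^2(\pi\omega s)\,d\omega\\&=O\Big(\frac{|s|}K+b\sup_{\omega\in\Omega_J}\|\omega s\|_{\mathbb T}^2\Big).\end{aligned}\tag{E1}$$

While the unused set $\mathcal R\subseteq\mathbb T$ has measure above $4/\lambda$, remove a band consisting of $\lceil\theta/h\rceil$ arcs and their mirror images. Each such band has measure in $[\theta,3\theta]$. The final remainder is $\Omega_q$, and its measure is at least $4/\lambda-3\theta\ge\theta$. There are two useful ways to choose the arcs.

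*Contiguous bands.* Starting from frequency $0$, take consecutive arcs. If the band starts at $\omega_0$, then $\|\omega s\|_{\mathbb T}\le\|\omega_0s\|_{\mathbb T}+2\theta|s|$ on it. Cut the given interval into pieces of length $1/(\theta\sqrt b)\le K$. Split each piece according to the value of $\omega_0e\bmod1$, to accuracy $1/\sqrt b$. By (E1), the cells have diameter $O(1)$. Their number is $O(K\lambda^4\theta b)=\tilde O(b^2)$.

*Combs.* Let
$$Q=\big\lceil\max\{\sqrt{\lambda/h},\,2\lambda^2\theta/h\}\big\rceil=\tilde O\big(\max\{K^{1/2}b^{1/4},b^{3/2}\}\big),$$
so that $Qh\to0$. By Dirichlet's approximation theorem, every $\omega$ has $\|g\omega\|_{\mathbb T}\le1/Q$ for some $1\le g\le Q$. The frequencies for which some $g\le Q/\lambda$ works have measure at most $2/\lambda$. The rest of $\mathcal R$ has measure at least $2/\lambda$, and each of its points is within $\lambda/Q^2\le h$ of a fraction $a/g$ with $0\le a<g\le Q$.

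Covering this set takes at least $Q^2/\lambda^2$ such fractions. Hence a single denominator $g$ supplies at least $Q/\lambda^2\ge\lceil\theta/h\rceil$ fractions within $h$ of $\mathcal R$. They are more than $3h$ apart, so they lie within $h$ of distinct arcs of $\mathcal R$. Take $\lceil\theta/h\rceil$ of these arcs.

Every frequency of the resulting band is within $2h$ of a multiple of $1/g$. If $g$ divides $s$ and $|s|\le K$, then $\|\omega s\|_{\mathbb T}\le2/\sqrt b$ on the band. Cut the given interval into pieces of length $K$, and split each piece into residue classes modulo $g$. By (E1), this gives $O(Q\lambda^4)$ cells of diameter $O(1)$.

Finally, with either partition, single points form $\tilde O(K)$ cells. The best of the three counts is
$$\tilde O\big(\min\{K,\ b^2,\ \max\{b^{3/2},K^{1/2}b^{1/4}\}\}\big)=\tilde O(K/G).\qquad∎$$
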